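# How Deep Must a Linear GCN Be to Match Local Averaging?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph convolutional network (GCN) with $L$ layers sees the same data as the average over the $L$-hop neighborhood, yet its variance can be far larger. We ask how many layers close this gap when every convolution may be designed for the graph at hand, and we determine the answer exactly. Matching the local average at every node takes $3L-2$ layers. Matching it in mean squared error takes $\lfloor 5L/2\rfloor$ layers, or one fewer if $L\equiv2\pmod4$. At these depths, width one and width $O(\log^2 n)$, respectively, suffice on every graph with $n$ nodes. With one layer less, there are graphs on which every linear network loses a power of $n$, even if it has signed edge-specific weights, width a small power of $n$, and an arbitrary nonlinear readout.

## 1 INTRODUCTION

A GCN of depth $L$ is commonly described as pooling the data within $L$ hops of each node. Chen et al. (2025) examined this description in a denoising model. They proved that $L$ GraphSAGE layers never have smaller variance than the plain average over the $L$-hop neighborhood, and that attaching a single cycle can make the variance much larger. The cause could be the particular convolution, or it could be layer-by-layer aggregation itself. To separate the two, we allow arbitrary convolutions and ask for the least depth at which the accuracy of the local average can be reached.

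**Statistical Setting.** On an undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $n\ge2$ nodes, we observe
$$Y_i=f_i^*+\varepsilon_i,\qquad i\in\mathcal V.$$
The errors are centered and uncorrelated with unit variance, and $|f_i^*-f_j^*|\le\Delta$ on every edge. Let $\mathcal N^L(i)$ be the set of nodes at distance at most $L$ from $i$. The local average $\bar f_{L,i}$ is the mean of the observations in $\mathcal N^L(i)$. Its variance is $1/|\mathcal N^L(i)|$, and Theorem 2 of Chen et al. (2025) gives
$$\frac1n\,\mathbb E\|\bar{\mathbf f}_L-\mathbf f^*\|^2\le L^2\Delta^2+\frac1n\sum_i\frac1{|\mathcal N^L(i)|}.\tag{1}$$

**Contributions.**

- We show that $3L-2$ stochastic one-hop convolutions attain variance at most $1/|\mathcal N^L(i)|$ at all nodes simultaneously, and that this depth is optimal.
- We show that the bound (1) is attained within a factor 8 at depth about $5L/2$, and we find the optimal depth for every $L\ge2$.
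- Both transitions are abrupt. Removing one layer changes the worst-case loss from a constant to a power of $n$, even for constant signals.

## 2 RELATED WORK

*Statistical theory for GCNs.* The closest work is Chen et al. (2025), which supplies our model, our benchmark and the expansion of a network over weighted walks. Its lower bounds concern two fixed operators, and the later analysis of Chen et al. (2026) also uses a prespecified operator. Loukas (2020) proves depth–width trade-offs for combinatorial tasks. Our task is more permissive than computing a prescribed function, since a node may use any observations that give small risk.

*Finite-time consensus* concerns computing the global mean by a product of one-hop matrices. Gathering and distributing along a tree takes at most twice the radius (Georgopoulos, 2011). Hendrickx et al. (2014) found a graph of diameter two on which exact consensus with scalar states takes three steps. In our problem, many overlapping neighborhoods compete for the same intermediate nodes, and the lower bounds hold for approximate answers and vector states.

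*Social learning.* Dasaratha and He (2019, Example 2) show that an agent learns little from many neighbors who all observe a common source. Their neighbors report posterior beliefs, and a designer could remove the loss by changing these reports. Our basic obstruction is the same confounding. We place each intermediate node in so many such configurations that no linear report works for most of them.

We know of no earlier determination of either threshold. Borrowed proof techniques are credited where they are used.

**Notation.** We write $b(i)=|\mathcal N^L(i)|$. The norm $\|\cdot\|$ is Euclidean, $\|\cdot\|_F$ is the Frobenius norm, $\mathbf 1$ is the all-ones vector and $\mathbf 1_B$ is the indicator of $B$. Products of vectors are entrywise. In a *walk*, consecutive nodes are equal or adjacent. To *blow up* a node is to replace it by several copies with the same neighbors.

## 3 LINEAR GRAPH CONVOLUTIONAL NETWORKS

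A *linear network* of depth $D$ and width $k$ computes
$$H_0(i)=a_iY_i,\qquad H_t(i)=\sum_{j\in\mathcal N^1(i)}W_t(i,j)H_{t-1}(j),\qquad \hat f_i=\psi_i(H_D(i)).$$
The vectors $a_i\in\mathbb R^k$, the matrices $W_t(i,j)\in\mathbb R^{k\times k}$ and the measurable readouts $\psi_i$ may depend on the whole graph, but not on the data. This includes the linear GCN and GraphSAGE estimators with fixed weights. Polynomial filters and skip connections are obtained by adding channels.

We call the network *averaging* if each $\hat f_i$ is the plain mean of a set of observations. If that set has $s_i$ elements, then
$$\operatorname{Var}(\hat f_i)=1/s_i,\qquad \mathbb E(\hat f_i-f_i^*)^2\le D^2\Delta^2+1/s_i,\tag{2}$$
because the set lies in $\mathcal N^D(i)$.

Our lower bounds use only constant signals, which are admissible for every $\Delta$. Define
$$R_i(\hat{\mathbf f})=\mathbb E(\hat f_i-\theta)^2,\qquad\text{where } \mathbf f^*=\theta\mathbf 1\text{ and }\theta,\varepsilon_1,\dots,\varepsilon_n\text{ are i.i.d. }N(0,1).$$
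For a linear estimator whose weights sum to one, $R_i$ is its variance. In particular, $R_i(\bar{\mathbf f}_L)=1/b(i)$.

Freedom in the weights does help. On a star, the GraphSAGE output at a leaf gives the hub weight at least $1/4$ at every positive depth, although $|\mathcal N^2(i)|=n$. Yet on any tree, depth $L$ and width two compute $\bar{\mathbf f}_L$ exactly. Indeed, if $i$ has degree $d_i$ and $t\ge1$, then
$$\mathbf 1_{\mathcal N^{t+1}(i)}=\sum_{j:\,(i,j)\in\mathcal E}\mathbf 1_{\mathcal N^t(j)}-(d_i-1)\mathbf 1_{\mathcal N^{t-1}(i)}.$$
Any need for more than $L$ layers must therefore come from cycles.

## 4 THEORETICAL RESULTS ON THE REQUIRED DEPTH

We first require the network to match the local average at every node.

**Theorem 1.** *Let $L\ge2$.*

*(a) Every graph has an averaging network of depth $3L-2$ and width one, whose layers are row-stochastic matrices, such that*
$$\operatorname{Var}(\hat f_i)\le\frac1{|\mathcal N^L(i)|}\qquad\text{for all }i.$$

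*(b) There are $\delta=\delta(L)>0$ and arbitrarily large connected graphs on which every linear network of depth less than $3L-2$ and width at most $n^\delta$ satisfies*
$$R_i(\hat{\mathbf f})\ge\frac{n^\delta}{|\mathcal N^L(i)|}\qquad\text{for some }i.$$

The mean squared error tolerates a few poorly served nodes, and this lowers the threshold. Put
$$D_L=\begin{cases}5L/2-1,&L\equiv2\pmod 4,\\ \lfloor5L/2\rfloor,&\text{otherwise.}\end{cases}$$

**Theorem 2.** *Let $L\ge2$.*

*(a) Every graph has an averaging network of depth $D_L$ and width $O(\log^2n)$, with an absolute implied constant, such that*
$$\frac1n\,\mathbb E\|\hat{\mathbf f}-\mathbf f^*\|^2\le8\Big(L^2\Delta^2+\frac1n\sum_i\frac1{|\mathcal N^L(i)|}\Big).$$

*(b) There are $\delta=\delta(L)>0$ and arbitrarily large connected graphs on which every linear network of depth less than $D_L$ and width at most $n^\delta$ satisfies*
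$$\frac1n\sum_iR_i(\hat{\mathbf f})\ge n^\delta\cdot\frac1n\sum_i\frac1{|\mathcal N^L(i)|}.$$

The two thresholds agree for $L=2,3,4$ and differ from $L=5$ on. The factor $5/2$ comes from balancing two routes, of lengths $2L+2x$ and $3L-2x$. Checking the four residues of $L$ modulo 4 gives
$$D_L=\min\{2L+2x,\ 3L-2x\}\quad\text{for }x=\lfloor(L+2)/4\rfloor,\tag{3}$$
$$D_L=\max\{2L+2\ell,\ 3L-2\ell-2\}\quad\text{for }\ell=\lfloor L/4\rfloor.\tag{4}$$

The next two subsections state the ingredients. The proofs are in the appendix.

### 4.1 Lower Bounds via Weighted Walks

Give a walk $\gamma=(\gamma_0,\dots,\gamma_t)$ the weight
$$\omega(\gamma)=W_t(\gamma_t,\gamma_{t-1})\cdots W_1(\gamma_1,\gamma_0)\,a_{\gamma_0}\in\mathbb R^k.$$
On input $y$, the state $H_D(i)$ is the sum of $\omega(\gamma)y_{\gamma_0}$ over the walks of length $D$ that end at $i$.

Call $\phi\in\mathbb R^n$ *invisible at $i$* if this sum vanishes for $y=\phi$. In that case $\hat f_i$ is a function of $\theta(\mathbf 1-\phi)+\boldsymbol\varepsilon$. The posterior variance of $\theta$ given this vector yields
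$$R_i(\hat{\mathbf f})\ge\frac1{1+\|\mathbf 1-\phi\|^2}.\tag{5}$$
We therefore look for invisible vectors close to $\mathbf 1$.

Let $p\ge5$ be prime and $J=\mathbb F_p^r$. Let $U$ and $I$ be the sets of affine subspaces of codimension two and three, respectively. Each $A\in I$ lies in exactly $m=p^2+p+1$ members $u$ of $U$, and the corresponding sets $u\setminus A$ partition $J\setminus A$.

Think of $u$ as sending $\kappa$ linear summaries of its points, and of $A$ as receiving the summaries of all $u\supset A$. These $u$ cover $J$, but most receivers obtain only a fraction $4/p$ of the information.

**Proposition 1.** *Let $\kappa\ge1$ and $|J|\ge512p^{10}\kappa^2$. For each $u\in U$, let $E_u\subset\mathbb R^J$ be a space of dimension at most $\kappa$ consisting of vectors supported on $u$. Then, for at least half of all $A\in I$, the orthogonal projection $\phi$ of $\mathbf 1$ onto $(\sum_{u\supset A}E_u)^\perp$ satisfies*
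$$\|\mathbf 1-\phi\|^2\le4|J|/p.$$

For $1\le x\le L-1$, define a graph $\Lambda(x,r)$ with levels $0,\dots,L$ as follows. Place $J$, $U$ and $I$ on levels $0$, $x$ and $L$. Join each pair $j\in u$ by a path of length $x$, and each pair $u\supset A$ by a path of length $L-x$. All these paths are internally disjoint. The *spider* of $A$ is the union of the $m$ paths ending at $A$.

A short detour can bypass one such bottleneck, so we put a bottleneck on every level. Take $p\ge4L$ and define, for $x=L-1,\dots,1$,
$$r_x=6L+17+16\sum_{y>x}r_y,\qquad\Lambda_x=\Lambda(x,r_x).$$
Write $J_x,U_x,I_x$ for the three distinguished levels of $\Lambda_x$.

Let $\Gamma$ be the levelwise product of $\Lambda_1,\dots,\Lambda_{L-1}$. Its nodes are tuples of nodes on a common level, and two tuples are adjacent if they are adjacent in every coordinate. Its bottom level is $\mathbf J=\prod_xJ_x$ and its top level is $\mathbf I=\prod_xI_x$. The graph $\Gamma$ is connected, and every top node is at distance $L$ from every bottom node.

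**Proposition 2.** *Let $\pi$ map the nodes of a graph $\mathcal G$ to those of $\Gamma$, sending adjacent nodes to equal or adjacent nodes. Assume that every node on levels $1,\dots,L-1$ has exactly one preimage, and let $B\subset\pi^{-1}(\mathbf J)$. Consider a linear network on $\mathcal G$ of depth $D\le3L-3$ and width at most $p$.*

*Then, for at least a fraction $2^{1-L}$ of all $\mathbf A\in\mathbf I$, there is $\phi\in\mathbb R^{\mathbf J}$ with $\|\mathbf 1-\phi\|^2\le4L|\mathbf J|/p$ such that $(\phi\circ\pi)\mathbf 1_B$ is invisible at every node of $\pi^{-1}(\mathbf A)$.*

The reason is that a walk of length $3L-3$ is too short to bypass all $L-1$ bottlenecks. Different walks are caught at different levels, and one tensor product annihilates all of them. This use of tensor products resembles the dual description of slice rank (Sawin and Tao, 2016).

### 4.2 Upper Bounds via Greedy Covers

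The constructions use two standard operations.

*Copying.* Suppose that every node holds a mean of observations. In each layer, let each node $i$ copy the mean with the most terms in $\mathcal N^1(i)$. After $t$ layers, $i$ holds a mean with at least as many terms as any mean initially held in $\mathcal N^t(i)$.

*Gathering.* To add up quantities stored in $\mathcal N^h(c)$, fix a breadth-first tree rooted at $c$. In layer $t=1,\dots,h$, each node at distance $h-t$ from $c$ computes the total of its subtree. This takes $h$ layers and writes to one channel, only at nodes of $\mathcal N^{h-1}(c)$.

To avoid double counting, we first group the observations into disjoint cells.

**Proposition 3.** *For every $h\ge0$, there is a partition of $\mathcal V$ into cells with the following properties, where $Q(j)$ denotes the cell of $j$.*

*(i) One channel and $2h$ layers deliver to every node the sum of the observations in its cell.*

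*(ii) For every node $v$, we have $\sum_{j\in\mathcal N^h(v)}1/|Q(j)|\le1+\log n$.*

These cells allow a sparse set of nodes to be served quickly.

**Proposition 4.** *Let $\ell,\rho\ge0$ be integers with $\ell+\rho=L-1$. Suppose that $X\subset\mathcal V$ satisfies $|X\cap\mathcal N^\rho(v)|\le K$ for all $v$. Then a linear network of depth $L+2\ell$ and width $O(K+\log^2n)$ delivers to each $c\in X$ a mean of at least $b(c)/2$ observations.*

## 5 CONCLUSION

The gap between GCNs and local averaging cannot be removed by a better linear convolution at the same depth. It can be removed by more layers: exactly $3L-2$ for the nodewise variance, and exactly $D_L$ for the mean squared error.

These are worst-case statements, and our exponent $\delta(L)$ decays exponentially in $L$. The upper bounds use weights computed from the whole graph. The lower bounds allow nonlinear readouts, but they do not cover nonlinear hidden layers or data-dependent attention. We leave open whether the same thresholds hold for nonlinear messages of bounded precision.

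## A PROOFS OF MAIN THEOREMS

We record one size estimate. Counting defining equations gives $|U|\le p^{2r+2}$ and $|I|\le p^{3r+3}$. Each level of $\Lambda(x,r)$ thus has at most $2p^{3r+5}$ nodes, and
$$|\Lambda(x,r)|\le p^{4r}\qquad\text{if }p\ge4L\text{ and }r\ge6.\tag{6}$$
The dimensions $r_x$ depend only on $L$. Both lower-bound graphs below therefore satisfy $p\le n\le p^{C}$ for some $C=C(L)$. We take $\delta=1/(3C)$, so that $n^\delta\le p^{1/3}$, and let $p\to\infty$.

### A.1 Proof of Theorem 1

**Part (a).** We use a Vitali-type selection. Go through the nodes in order of decreasing $b$. Declare $c$ a center if $\mathcal N^{L-1}(c)$ is disjoint from $\mathcal N^{L-1}(c')$ for all earlier centers $c'$. Every node $i$ then has a center $c$ within distance $2L-2$ with $b(c)\ge b(i)$.

In the first $L$ layers, gather the observations of $\mathcal N^L(c)$ at each center $c$. One channel suffices for all centers, for three reasons:

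- Different centers write to disjoint sets of nodes.
- Observations at distance $L$ from $c$ are read in the first layer, before anything is overwritten.
- A node of $\mathcal N^{L-1}(c)$ keeps its observation until it adds it to its subtree total.

If nodes store subtree means in place of totals, every update is a convex combination. A further $2L-2$ layers of copying give each node $i$ a mean of at least $b(i)$ observations.

**Part (b).** Blow up each bottom node of $\Gamma$ into $p|\Gamma|$ copies, and let $B$ be the set of all copies. Proposition 2 gives a top node $i$ and a vector invisible at $i$ whose squared distance from $\mathbf 1$ is at most $4L|B|/p+|\Gamma|$. Since $|\Gamma|\le|B|/p$ and $b(i)\ge|B|$, inequality (5) gives
$$R_i(\hat{\mathbf f})\ge\frac p{(4L+2)|B|}\ge\frac p{4L+2}\cdot\frac1{b(i)}.$$
The factor $p/(4L+2)$ exceeds $n^\delta$ for large $p$. ∎

### A.2 Proof of Theorem 2

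**Part (a).** Put $\ell=\lfloor L/4\rfloor$, $\rho=L-1-\ell$ and
$$g(i)=\frac1{b(i)}\sum_{j\in\mathcal N^L(i)}\max\Big\{\frac1{b(i)},\frac1{b(j)}\Big\}.$$
The pair $(i,j)$ contributes at most $b(i)^{-2}+b(j)^{-2}$, and the relation $j\in\mathcal N^L(i)$ is symmetric. Hence
$$\sum_ig(i)\le2\sum_i\frac1{b(i)}.\tag{7}$$
Set $s_i=1/(2g(i))$ and $F_i=\{j\in\mathcal N^L(i):b(j)\ge s_i\}$. Markov's inequality and $g(i)\ge1/b(i)$ give $|F_i|\ge b(i)/2\ge s_i$.

Take the cells of Proposition 3 with $h=\rho$. Call $i$ *easy* if $F_i$ meets a cell of size at least $s_i$. Computing the cell means and then copying for $L$ layers gives every easy node a mean of at least $s_i$ observations. This takes $2\rho+L=3L-2\ell-2$ layers.

For the other nodes, form a random set $X$ by including each $j$ independently with probability $\min\{1,\log(4n)/|Q(j)|\}$. If $i$ is not easy, then $F_i$ has at least $s_i$ elements, all in cells smaller than $s_i$. So $X$ misses $F_i$ with probability at most $1/(4n)$.

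By Proposition 3(ii), the mean of $|X\cap\mathcal N^\rho(v)|$ is at most $\log(4n)(1+\log n)$. Chernoff's inequality and a union bound show that, with probability at least $3/4$, all these counts are $O(\log^2n)$. Fix a set $X$ that has this property and meets $F_i$ for every $i$ that is not easy.

Apply Proposition 4 to $X$, and then copy for $L$ layers. A node $i$ that is not easy receives a mean of at least $b(c)/2\ge s_i/2$ observations, where $c\in X\cap F_i$. This takes $2L+2\ell$ layers.

Run the two networks in parallel, padding the shorter one with identity layers. By (4), the depth is $D_L$. Every node has variance at most $2/s_i=4g(i)$. The claim follows from (2), (7) and $D_L^2\le8L^2$.

**Part (b).** Let $x$ be as in (3), so that $1\le x\le L-1$. The depth $D$ satisfies
$$D<2L+2x\qquad\text{and}\qquad D<3L-2x\le3L-2.\tag{8}$$

*The graph.* Let $(J_0,U_0,I_0)$ be the geometry of Proposition 1 with $r=17$. Place $J_0$ on level $0$ and $U_0$ on level $x$, and join each pair $j\in u$ by a path of length $x$. For each $A\in I_0$, place a copy $\Gamma^A$ of $\Gamma$ on levels $L,\dots,2L$. Join every $u\supset A$ to every bottom node of $\Gamma^A$ by a path of length $L-x$. All paths are internally disjoint.

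Let $N$ be the number of nodes so far, and put $s=N|J_0||\mathbf J||\mathbf I|$ and $q=\lfloor\sqrt p\rfloor$. Blow up the nodes on levels $0$, $L$ and $2L$, evenly within each level, so that:

- $J_0$ becomes a set $B_0$ of $q^2s$ nodes;
- the bottom of $\Gamma^A$ becomes a set $B_A$ of $qs$ nodes;
- the top of $\Gamma^A$ becomes a set $C_A$ of $s$ nodes.

*The local average.* Each node of $B_A$ is at distance $L$ from every node of $B_0\cup C_A$. At most $N$ nodes were not blown up, and each of them has $b(i)\ge N$. Since $|I_0|\ge q$,
$$\sum_i\frac1{b(i)}\le\frac{q^2s}{|I_0|qs}+\frac{|I_0|qs}{q^2s}+\frac{|I_0|s}{qs}+1\le\frac{4|I_0|}q.\tag{9}$$

*The network.* We find three vectors with disjoint supports that are invisible at many nodes of $C_A$.

First, let $A'\ne A$. A walk from $B_{A'}\cup C_{A'}$ to $C_A$ must visit level $x$, so its length is at least $3L-2x>D$. The indicator of $\bigcup_{A'\ne A}(B_{A'}\cup C_{A'})$ is therefore invisible throughout $C_A$.

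Second, for the same reason, a walk of length $D$ from $B_A$ to $C_A$ cannot visit level $x$. It stays in the subgraph formed by the blown-up $\Gamma^A$ and the interiors of the paths attached to its bottom. Map this subgraph to $\Gamma$, sending each attached path to the bottom node at which it ends. By (8), Proposition 2 applies to the network restricted to this subgraph. For at least $2^{1-L}s$ nodes $i\in C_A$, it gives a vector supported on $B_A$ that is invisible at $i$. Its squared distance from $\mathbf 1_{B_A}$ is at most $4Lqs/p\le4Ls$.

Third, cut each walk of length $D$ from $B_0$ to $C_A$ at its first visit to level $x$, say at node $u$ and time $t$. The walk starts at a copy of a point of $u$. Moreover, $u\supset A$. Otherwise the walk would have to visit a second node on level $x$, and its length would be at least $2L+\min\{2x,2(L-x)\}>D$.

For each $u$, $t\le D$ and channel, consider the function sending $j\in J_0$ to the total weight, in that channel, of the walks of length $t$ that start at copies of $j$ and first reach level $x$ at time $t$, at $u$. Let $E_u$ be the span of these functions. It does not depend on $A$, is supported on $u$, and has dimension at most $3Lp\le p^2$.

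Since $512p^{14}\le p^{17}$, Proposition 1 applies. For at least half of all $A$, it gives a vector that, lifted to $B_0$, annihilates every sum of initial segments with $u\supset A$. This vector is invisible throughout $C_A$. Its squared distance from $\mathbf 1_{B_0}$ is at most $4q^2s/p\le4s$.

Add the three vectors. For at least $2^{-L}|I_0|s$ nodes $i$, we obtain a vector $\phi$ that is invisible at $i$ and satisfies
$$1+\|\mathbf 1-\phi\|^2\le1+4s+4Ls+s+N\le(4L+7)s.$$
By (5) and (9),
$$\sum_iR_i(\hat{\mathbf f})\ge\frac{2^{-L}|I_0|}{4L+7}\ge\frac q{2^{L+2}(4L+7)}\sum_i\frac1{b(i)}.$$
The factor on the right exceeds $n^\delta$ for large $p$. ∎

## B PROOFS OF PROPOSITIONS

### B.1 Proof of Proposition 1

We use Lemma 1 of Cohen et al. (2015), in the following form. *If $E\subset\mathbb R^d$ has dimension at most $\kappa$ and $\alpha>0$, then there is $w\in[0,1]^d$, with at most $\kappa/\alpha$ entries different from one, such that the orthogonal projection onto $\{wv:v\in E\}$ has all diagonal entries at most $\alpha$.*

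Apply this to each $E_u\subset\mathbb R^u$ with $\alpha=1/(4mp\kappa)$. Denote the weights by $w_u$ and the projection by $\Pi_u$. For $A\in I$, put $\xi=\mathbf 1-p\mathbf 1_A$, so that
$$\|\mathbf 1-\xi\|^2=p^2|A|=|J|/p.\tag{10}$$
We show that $\xi$ is nearly orthogonal to $\sum_{u\supset A}E_u$ for at least half of all $A$.

*Good pairs.* Fix $u$, and let $A$ be a uniformly random affine hyperplane of $u$. Then $\mathbb E\xi_j^2=p-1$ for $j\in u$, and $\sum_{j\in u}\xi_j=0$. The affine group of $u$ is 2-transitive, so $\mathbb E\xi_j\xi_{j'}=-(p-1)/(|u|-1)$ for distinct $j,j'\in u$. This second-moment matrix has norm $(p-1)|u|/(|u|-1)\le p$. For any vectors $z_j$ in a Euclidean space, it follows that
$$\mathbb E\Big\|\sum_{j\in u}\xi_jz_j\Big\|^2\le p\sum_{j\in u}\|z_j\|^2.$$

The columns $\beta_j$ of $\Pi_u$ satisfy $\|\beta_j\|^2\le\alpha$ and $\sum_j\|\beta_j\|^2\le\kappa$. Taking $z_j=\beta_j$ and $z_j=\beta_j\beta_j^\top$, with $\xi$ restricted to $u$, gives
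$$\mathbb E\|\Pi_u\xi\|^2\le p\kappa,\qquad\mathbb E\|\Pi_u\operatorname{diag}(\xi)\Pi_u\|_F^2\le p\alpha\kappa=\frac1{4m}.$$
Call the pair $(u,A)$ *good* if
$$\|\Pi_u\xi\|^2\le4mp\kappa\qquad\text{and}\qquad\|\Pi_u\operatorname{diag}(\xi)\Pi_u\|_F\le1.\tag{11}$$
By Markov's inequality, at most a fraction $1/(2m)$ of the $m|I|$ pairs $u\supset A$ are not good. So at least half of all $A$ occur only in good pairs. Fix such an $A$.

*Ruling out cancellation.* Let $v=\sum_{u\supset A}v_u$ with $v_u\in E_u$, and put $y_u=w_uv_u$. The second bound in (11) gives
$$\big|\,\|y_u\|^2-p\|y_u\mathbf 1_A\|^2\big|\le\|y_u\|^2.$$
Thus $\|y_u\mathbf 1_A\|^2\le(2/p)\|y_u\|^2\le\frac12\|y_u\|^2$. On $u\setminus A$ we have $|y_u|\le|v_u|=|v|$, so $\|y_u\|^2\le2\|v\mathbf 1_{u\setminus A}\|^2$. The sets $u\setminus A$ are disjoint, and the Cauchy–Schwarz inequality yields
$$\sum_{u\supset A}\|y_u\|\le\sqrt{2m}\,\|v\|.\tag{12}$$

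*Conclusion.* Let $Z$ be the set of points at which some $w_u$ with $u\supset A$ differs from one. Then $|Z|\le\zeta:=4m^2p\kappa^2$. Outside $Z$ we have $v=\sum_uy_u$, so
$$\langle v,\xi\rangle=\langle v,\xi\mathbf 1_Z\rangle+\sum_{u\supset A}\big(\langle y_u,\Pi_u\xi\rangle-\langle y_u,\xi\mathbf 1_Z\rangle\big).$$
Both $\|\xi\mathbf 1_Z\|$ and $\|\Pi_u\xi\|$ are at most $p\sqrt\zeta$. By (12),
$$|\langle v,\xi\rangle|\le(1+2\sqrt{2m})\,p\sqrt\zeta\,\|v\|\le4p\sqrt{m\zeta}\,\|v\|.$$
Since $m\le2p^2$, we have $16p^2m\zeta\le512p^9\kappa^2\le|J|/p$. Together with (10), this gives
$$|\langle v,\mathbf 1\rangle|\le2\sqrt{|J|/p}\,\|v\|\qquad\text{for all }v\in\sum_{u\supset A}E_u.$$
Taking $v=\mathbf 1-\phi$, for which $\langle v,\mathbf 1\rangle=\|v\|^2$, proves the claim. ∎

### B.2 Proof of Proposition 2

Give each node of $\mathcal G$ the level and coordinates of its image under $\pi$. A walk in $\mathcal G$ projects to a walk in each $\Lambda_x$ with the same sequence of levels. We need two facts about $\Lambda_x$.

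**(F1)** *If a walk of length less than $3x$ goes from $j\in J_x$ to $u\in U_x$ and avoids level $L$, then $j\in u$.* The first node it meets on level $x$ contains $j$ and takes at least $x$ steps to reach. To reach a different node on level $x$, it would have to pass through level $0$, which takes $2x$ more steps.

**(F2)** *A walk that stays strictly above level $x$ and ends at $A\in I_x$ lies in the spider of $A$.* This holds because distinct spiders meet only on level $x$.

For $\mathbf j\in\mathbf J$, let $G_t(v,\mathbf j)\in\mathbb R^k$ be the total weight of the walks of length $t$ from $B\cap\pi^{-1}(\mathbf j)$ to $v$ that avoid level $L$.

*Step 1: choosing $\mathbf A$ and $\phi$.* We proceed in the order $x=1,\dots,L-1$. Suppose that $A_y\in I_y$ and $\phi_y\in\mathbb R^{J_y}$ have been chosen for all $y<x$. For $u\in U_x$, let $\mathcal C_x(u)$ be the set of nodes $v$ on level $x$ such that $v_x=u$ and $v_y$ lies in the spider of $A_y$ for every $y<x$. Then
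$$|\mathcal C_x(u)|\le m^{x-1}\prod_{y>x}|\Lambda_y|.$$

Let $E_u\subset\mathbb R^{J_x}$ be spanned by the $k$ components of the functions
$$j_x\longmapsto\sum_{j_1,\dots,j_{x-1}}G_t(v,\mathbf j)\prod_{y<x}\phi_y(j_y),$$
where $v\in\mathcal C_x(u)$, $0\le t<3x$, and $j_{x+1},\dots,j_{L-1}$ are arbitrary. By (F1), these functions are supported on $u$. By (6),
$$\dim E_u\le3x\,p\,m^{x-1}\prod_{y>x}|\Lambda_y|^2\le\kappa_x:=p^{\,3L+2+8\sum_{y>x}r_y}.$$
Since $p\ge8$, the definition of $r_x$ gives $512p^{10}\kappa_x^2\le p^{r_x}$. Proposition 1 therefore applies. For at least half of all $A_x\in I_x$, it supplies a vector $\phi_x$ orthogonal to every $E_u$ with $u\supset A_x$, such that
$$\langle\phi_x,\mathbf 1\rangle=\|\phi_x\|^2\ge(1-4/p)|J_x|.$$

This procedure reaches at least a fraction $2^{1-L}$ of all tuples $\mathbf A=(A_1,\dots,A_{L-1})$. For such a tuple, set $\phi(\mathbf j)=\prod_x\phi_x(j_x)$. Then
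$$\|\mathbf 1-\phi\|^2=|\mathbf J|-\prod_x\|\phi_x\|^2\le4L|\mathbf J|/p.$$
By construction, for every $x$,
$$\sum_{\mathbf j}G_t(v,\mathbf j)\phi(\mathbf j)=0\qquad\text{whenever }t<3x,\ u\supset A_x\text{ and }v\in\mathcal C_x(u).\tag{13}$$

*Step 2: cutting the walks.* Let $\gamma$ be a walk of length $D$ from $B$ to $i\in\pi^{-1}(\mathbf A)$. Define $x\le L-1$ so that $x+1$ is the lowest level visited from the first visit to level $L$ onwards. Then
$$3L-3\ge D\ge L+2(L-x-1),$$
which forces $x\ge1$.

Let $t$ be the last time at which $\gamma$ is on level $x$. Up to time $t$, the walk avoids level $L$. After time $t$, it stays strictly above level $x$, reaches level $L$, visits level $x+1$, and ends on level $L$. Hence
$$D-t\ge(L-x)+2(L-x-1),\qquad\text{so}\qquad t\le3x-1.$$
Apply (F2) to $(\gamma_t,\dots,\gamma_D)$ in the coordinates $y<x$, and to $(\gamma_{t+1},\dots,\gamma_D)$ in coordinate $x$. This shows that $\gamma_t\in\mathcal C_x(u)$ for some $u\supset A_x$.

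Now group the walks by their final segment $(\gamma_t,\dots,\gamma_D)$. The values of $x$ and $t$ do not change if the initial segment is replaced by any other walk of length $t$ from $B$ to $\gamma_t$ that avoids level $L$. On input $(\phi\circ\pi)\mathbf 1_B$, each group therefore contributes
$$W_D(\gamma_D,\gamma_{D-1})\cdots W_{t+1}(\gamma_{t+1},\gamma_t)\sum_{\mathbf j}G_t(\gamma_t,\mathbf j)\phi(\mathbf j)$$
to $H_D(i)$. This vanishes by (13). ∎

### B.3 Proof of Proposition 3

Choose centers $c_1,c_2,\dots$ until all nodes are covered, each time maximizing the number of uncovered nodes in $\mathcal N^h(c_a)$. The nodes newly covered at step $a$ form cell $a$.

**Part (i).** We propagate least labels, as in E. Cohen (1997). Let $\mu_t(v)$ be the least $a$ with $c_a\in\mathcal N^t(v)$, or $\infty$ if there is none. Since
$$\mu_t(v)=\min_{w\in\mathcal N^1(v)}\mu_{t-1}(w),$$
we can choose $\sigma_t(v)\in\mathcal N^1(v)$ with $\mu_{t-1}(\sigma_t(v))=\mu_t(v)$.

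The cell of $v$ has index $\mu_h(v)$, so $\sigma_1\circ\cdots\circ\sigma_h$ maps $v$ to the center of its cell. Define $(M_ty)_v=y_{\sigma_t(v)}$ and $M=M_h\cdots M_1$. Then
$$(MM^\top\mathbf Y)_v=\sum_{j\in Q(v)}Y_j,$$
and $MM^\top$ is a product of $2h$ one-hop matrices.

**Part (ii).** This is the usual price bound for greedy set cover (Chvátal, 1979). Consider the first step at which a cell of size at most $s$ is chosen. All nodes in cells of size at most $s$ are still uncovered at that step, and every ball of radius $h$ contains at most $s$ uncovered nodes. So $\mathcal N^h(v)$ contains at most $s$ nodes $j$ with $|Q(j)|\le s$.

The $a$-th smallest of the numbers $|Q(j)|$, $j\in\mathcal N^h(v)$, is therefore at least $a$. The sum in (ii) is at most $\sum_{a\le n}1/a\le1+\log n$. ∎

### B.4 Proof of Proposition 4

Take the cells of Proposition 3 with $h=\ell$, and compute their sums in $2\ell$ layers. If $\mathcal N^L(c)$ meets a cell of size at least $b(c)$, then $L$ layers of copying in a separate channel serve $c$. It remains to serve those $c\in X$ for which all cells meeting $\mathcal N^L(c)$ are smaller than $b(c)$.

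*Representatives.* Draw one uniform representative from each cell, independently. Let $Z_c$ be the total size of the cells whose representative lies in $\mathcal N^L(c)$. Then $\mathbb EZ_c=b(c)$ and $\operatorname{Var}Z_c\le b(c)^2$. The Paley–Zygmund inequality gives
$$\mathbb P\big(Z_c\ge b(c)/2\big)\ge1/8.$$
Repeat the draw $\lceil8\log(4n)\rceil$ times and keep all representatives. With probability at least $3/4$, for every remaining $c$, the cells with a representative in $\mathcal N^L(c)$ have total size at least $b(c)/2$.

The number of draws falling in $\mathcal N^\ell(v)$ is a sum of independent Bernoulli variables. By Proposition 3(ii), its mean is $O(\log^2n)$. By Chernoff's inequality, with probability at least $3/4$, this number is $O(\log^2n)$ for all $v$. Fix an outcome with both properties.

*Delivery.* In the next $\ell$ layers, spread the cell sums from the representatives. After $t$ of these layers, node $v$ stores, in separate channels, the sums of all cells with a representative in $\mathcal N^t(v)$. This requires width $O(\log^2n)$.

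The sum of each cell with a representative in $\mathcal N^L(c)$ is now stored at some node of $\mathcal N^{L-\ell}(c)=\mathcal N^{\rho+1}(c)$. Select one such node for each cell, and gather the selected sums at $c$ in $\rho+1$ layers. A node $v$ needs a channel for $c$ only if $c\in\mathcal N^\rho(v)$, so $K$ additional channels suffice.

The cells are disjoint and each is counted once. After rescaling, $c$ holds a mean of at least $b(c)/2$ observations. The total depth is $3\ell+\rho+1=L+2\ell$. ∎
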